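# Learning with Distilled Examples: A Proof by One Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Liu, Ramamohanarao and Tao showed that, under Bounded Instance- and Label-dependent label Noise (BILN), classifiers trained on distilled examples converge to the Bayes optimal classifier. Their guarantee rests on the Rademacher generalization bound, and through it on McDiarmid's inequality and symmetrization. In this paper, we give a self-contained proof that uses none of these tools. Specifically, we observe that the empirical risk minimizer attains the least possible loss on every distilled training example, and we bound the probability that a poor predictor does so by a short induction on the sample size. The argument recovers both performance bounds of Cheng et al. under their hypotheses. It also halves their complexity term and improves their confidence term from order $\sqrt{\log(1/\delta)/m}$ to order $\log(1/\delta)/m$.

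## 1. Introduction

Training labels are often wrong, and the chance of a mistake usually varies with both the instance and its class. The BILN model of Cheng et al. (2020) allows such variation as long as the noise rates stay bounded. Their algorithm first gathers *distilled examples*, which carry the label chosen by the clean Bayes optimal classifier, and then performs empirical risk minimization (ERM) on them.

Their main result is that learning from such examples is consistent. It consists of their Theorem 1, which says that distillation preserves the Bayes optimal classifier, and their Proposition 1, which bounds the excess risk of ERM. The first part is almost immediate from the definitions. The work lies in the second, for which they invoke the Rademacher bound of Bartlett & Mendelson (2002).

In this paper, we prove the whole result from first principles. Since distilled labels are deterministic, there is no need to compare empirical risks with true risks. It is enough to show that no poor predictor fits the sample perfectly. For this we track the Rademacher complexity of the poor predictors that fit the examples seen so far, much as one would track their number in a finite class.

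**Related Works:** Inferring Bayes optimal labels from noisy posteriors has also been studied by Zheng et al. (2020), Yang et al. (2022) and Zhu et al. (2026). The simplest complete proof of the excess risk bound that we know of is the textbook one by McDiarmid's inequality (McDiarmid, 1989) and symmetrization. Bandeira et al. (2026) give a recent account of that argument.

Faster rates for predictors with zero training error are classical. Blumer et al. (1987) treated finite classes by a union bound. Koltchinskii & Panchenko (2000), whose setting is the closest to ours, reduced function learning to nonnegative functions that vanish on the sample. They and Bartlett et al. (2005) obtained localized bounds, with confidence terms of order $1/m$, from Talagrand's inequality and symmetrization. Zhivotovskiy & Hanneke (2016) used a shifted form of symmetrization. We therefore claim no novelty for the improved rate. Our contribution is the elementary proof through Lemma 1, which we have not seen elsewhere.

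Several devices in that proof are familiar. Induction on the number of coordinates is a basic method of Talagrand (1995). Conditioning on the last random sign is the usual way to prove the contraction lemma (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). Rademacher averages serve as potential functions in online learning (Rakhlin et al., 2012).

**Organization:** Sec. 2 fixes the notation. Sec. 3 states the results, Sec. 4 compares the proofs, and Sec. 5 concludes. Complete proofs follow in the supplementary material, where Secs. A.1 and A.2 establish the main theorem.

## 2. Problem Setup

Let $\mathbf X\in\mathcal X\subset\mathbb R^d$ be an instance, with clean label $Y$ and noisy label $\widetilde Y$ in $\mathcal Y=\{-1,+1\}$. Write $D$ for the distribution of $(\mathbf X,Y)$. The 0-1 risk of a classifier is $R_D(g)=P_D(g(\mathbf X)\ne Y)$. We fix a Bayes optimal classifier $g_D^*$, which selects a most probable clean label at each $\mathbf x$.

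For a loss $L:\mathbb R\times\mathcal Y\to[0,\infty)$, the $L$-risk of $f:\mathcal X\to\mathbb R$ is $R_{D,L}(f)=\mathbb E_D[L(f(\mathbf X),Y)]$. Risks under other distributions are written in the same way. Put
$$
c_y=\inf_{t\in\mathbb R}L(t,y),\qquad
\kappa=\min_{y\in\mathcal Y}\Big[\inf_{t:\,yt\le0}L(t,y)-c_y\Big].
$$
A classification-calibrated loss has $\kappa>0$. This is the definition of calibration (Bartlett et al., 2006) at the class probabilities $0$ and $1$, and we need nothing else from it.

The noise rates are $\rho_y(\mathbf x)=P(\widetilde Y=-y\mid \mathbf X=\mathbf x,Y=y)$. The BILN model is the following.

**Assumption 1.** There are constants $\rho_{y\max}<1$ such that $\rho_y(\mathbf x)\le\rho_{y\max}$ and $\rho_{+1}(\mathbf x)+\rho_{-1}(\mathbf x)<1$ for all $\mathbf x$ and $y$.

As usual, functions, suprema and events are taken to be measurable. For the suprema and events below, this is automatic (after completing the measure) if the function class is countable or has a jointly Borel parametrization.

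## 3. Learning with BILN

Sec. 3.1 presents the key lemma and the main theorem. Sec. 3.2 recalls how distilled examples are recognized, and Sec. 3.3 covers importance reweighting.

### 3.1. Learning with Distilled Examples

**Definition 1** (Cheng et al., 2020)**.** We call $(\mathbf x,y)$ *distilled* when $y=g_D^*(\mathbf x)$.

Let $D^*$ be any distribution of distilled examples, and let $\mu$ and $\mu^*$ be the instance marginals of $D$ and $D^*$. Following the usage of Cheng et al., the support of a marginal is the set where its density is positive. Equal supports thus mean equal null sets, and in that case the importance $\beta=d\mu/d\mu^*$ exists.

Given an i.i.d. sample $\{(\mathbf x_i,y_i)\}_{i=1}^m$ from $D^*$ and a function class $\mathcal F$, let
$$
\hat f\in\mathop{\arg\min}_{f\in\mathcal F}\sum_{i=1}^mL(f(\mathbf x_i),y_i),\qquad
\mathfrak R(L\circ\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac2m\sum_{i=1}^m\sigma_iL(f(\mathbf x_i),y_i).
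$$
Throughout, the $\sigma_i$ are independent uniform signs, independent of the sample.

All of the probabilistic work is done by the following lemma.

**Lemma 1.** *Let $Z_1,Z_2,\dots$ be i.i.d., and let $\mathcal H$ be a nonempty class of $[0,1]$-valued functions with $\mathbb E h(Z_1)\ge\epsilon$ for every $h\in\mathcal H$. Define*
$$
p_m(\mathcal H)=P\big(\exists h\in\mathcal H:\ h(Z_1)=\dots=h(Z_m)=0\big),\qquad
r_m(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\sigma_ih(Z_i).
$$
*Then, for every $m\ge0$,*
$$
p_m(\mathcal H)\le\exp\big(r_m(\mathcal H)-m\epsilon/2\big).
$$

This is an analogue of the finite-class bound $p_m(\mathcal H)\le\exp(\log|\mathcal H|-m\epsilon)$. It holds with equality when $Z_1$ is uniform on $[0,1]$, $\mathcal H$ consists of the indicators of cofinite sets, and $\epsilon=1$, since then $p_m=1$ and $r_m=m/2$.

Applying the lemma to the excess losses of the poor predictors gives the main theorem.

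**Theorem 1.**

*(a) A classifier is Bayes optimal under $D^*$ if and only if it equals $g_D^*$ $\mu^*$-almost everywhere. Hence $g_{D^*}^*=g_D^*$ $\mu$-almost everywhere when $\mu$ and $\mu^*$ have the same support.*

*(b) Let $L$ be $[0,b]$-valued with $b>0$, and let $\mathcal F$ contain a minimizer $f^*$ of $R_{D^*,L}$ over all measurable functions. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\begin{aligned}
R_{D^*,L}(\hat f)-R_{D^*,L}(f^*)
&\le\min\Big\{b,\ \mathfrak R(L\circ\mathcal F)+\frac{2b\log(1/\delta)}m\Big\}\\
&\le2\mathfrak R(L\circ\mathcal F)+2b\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{aligned}\tag{1}
$$

*(c) In the setting of (b), suppose that the supports agree, $L$ is classification-calibrated, and $\mathfrak R(L\circ\mathcal F)\to0$ as $m\to\infty$. Then, almost surely,*
$$
\mu\big(\operatorname{sgn}\hat f\ne g_D^*\big)\to0\qquad\text{and}\qquad R_D(\operatorname{sgn}\hat f)\to R_D(g_D^*).
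$$

Part (a) is Theorem 1 of Cheng et al., and the last line of (1) is their Proposition 1. Part (c) is the convergence they deduce from these two, with the implicit requirement of vanishing complexity written out.

### 3.2. Collecting Distilled Examples

The noise model matters only for finding distilled examples. For completeness we include Theorems 2 and 3 of Cheng et al. They are direct computations, for which we claim nothing new, and Theorem 1 does not depend on them. Write $\tilde\eta_y(\mathbf x)=P(\widetilde Y=y\mid\mathbf X=\mathbf x)$.

**Proposition 1.** *Fix $\mathbf x\in\mathcal X$ and $y\in\mathcal Y$. If $\rho_y(\mathbf x)\le U$ and $\tilde\eta_y(\mathbf x)<(1-U)/2$, then $(\mathbf x,-y)$ is distilled. Moreover, Assumption 1 implies $\rho_y(\mathbf x)\le\tilde\eta_{-y}(\mathbf x)$.*

The choice $U=\rho_{y\max}$ gives the two thresholds used in their algorithm.

### 3.3. Covariate Shift Correction by Importance Reweighting

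Cheng et al. analyze reweighted ERM under the following assumption.

**Assumption 2.** The conditional distribution of $Y$ given $\mathbf X$ is the same under $D$ and $D^*$.

Define $\hat f_\beta$ and $\mathfrak R(\beta\circ L\circ\mathcal F)$ as in Sec. 3.1, with the $i$-th loss multiplied by $\beta(\mathbf x_i)$. The next statement contains their Proposition 2.

**Proposition 2.** *Suppose that Assumption 2 holds, the supports agree, and $\beta(\mathbf x)L(f(\mathbf x),y)\in[0,b]$ for all $f\in\mathcal F$. Let $\mathcal F$ contain a minimizer $f^*$ of $R_{D,L}$ over all measurable functions. Then, with probability at least $1-\delta$, the excess risk $R_{D,L}(\hat f_\beta)-R_{D,L}(f^*)$ satisfies both bounds in (1), with $\mathfrak R(\beta\circ L\circ\mathcal F)$ in place of $\mathfrak R(L\circ\mathcal F)$.*

## 4. Comparison with the Existing Proof

Deriving the last line of (1) from the Rademacher bound takes only a few lines, because that bound contains the difficulty. Written out, the classical proof has three stages.

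1. The excess risk is bounded by a uniform deviation between true and empirical risks.
2. The deviation is compared with its mean by McDiarmid's inequality. This requires a Doob martingale, Hoeffding's lemma, and an optimized exponential Markov inequality.
3. The mean is compared with the Rademacher complexity by introducing a ghost sample and exchanging examples between the two samples.

The induction of Sec. A.1 replaces all three stages. It conditions once on the last example and once on the last sign. Besides monotonicity of suprema, it uses only $\sup\mathbb E\le\mathbb E\sup$ and the inequalities $e^{-v}\le1-v/2\le e^{-v/2}$ on $[0,1]$.

The saving comes from two hypotheses already present in Cheng et al.: distilled labels are deterministic, and $\mathcal F$ contains a global minimizer. The classical proof exploits neither. It therefore also covers agnostic learning, which ours does not and which their theorem does not concern.

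## 5. Conclusion

We have reproved the consistency and the performance bounds for learning with distilled examples by one elementary induction, and sharpened the bounds along the way. Like the original results, ours assume exactly distilled examples and exact importance weights. It would be interesting to find an equally short analysis when both are estimated.

## Supplementary Material

### A.1. Proof of Lemma 1

We induct on $m$, for all classes at once. For $m=0$ both sides equal $1$. Assume the claim for $m$. Write $r=r_m(\mathcal H)$ and $T(h)=\sum_{i=1}^m\sigma_ih(Z_i)$, and for each fixed point $z$ set
$$
u(z)=r-\mathbb E\sup_{h\in\mathcal H}\,[T(h)-h(z)].
$$
Since $0\le h\le1$, we have $0\le u\le1$. Let $\bar u=\mathbb E\,u(Z_{m+1})$.

*Condition on the last example.* Given $Z_{m+1}=z$, only members of $\mathcal H_z=\{h\in\mathcal H:h(z)=0\}$ can vanish on the sample. Restricting the supremum above to $\mathcal H_z$ shows that $r_m(\mathcal H_z)\le r-u(z)$. By the induction hypothesis, $p_m(\mathcal H_z)\le e^{r-u(z)-m\epsilon/2}$. This also holds if $\mathcal H_z$ is empty, when the probability is $0$. Averaging over $z$, and using $e^{-v}\le1-v/2\le e^{-v/2}$ for $v\in[0,1]$, we get
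$$
p_{m+1}(\mathcal H)\le e^{r-m\epsilon/2}\,(1-\bar u/2)\le\exp\big(r-\bar u/2-m\epsilon/2\big).\tag{2}
$$

*Condition on the last sign.* Given $\sigma_{m+1}=-1$, the supremum defining $r_{m+1}(\mathcal H)$ has mean $r-\bar u$, by the definition of $u$. Given $\sigma_{m+1}=+1$, it has mean at least $r+\epsilon$, as we see by moving the expectation over $Z_{m+1}$ inside the supremum. Hence
$$
r_{m+1}(\mathcal H)\ge r-\bar u/2+\epsilon/2.\tag{3}
$$

Substituting (3) into (2) gives $p_{m+1}(\mathcal H)\le\exp\big(r_{m+1}(\mathcal H)-(m+1)\epsilon/2\big)$. ∎

### A.2. Proof of Theorem 1

**(a)** Under $D^*$ we have $Y=g_D^*(\mathbf X)$, so $R_{D^*}(g)=\mu^*(g\ne g_D^*)$. This attains its minimum, $0$, exactly when $g=g_D^*$ $\mu^*$-almost everywhere.

**(b)** To obtain Proposition 2 at the same time, we carry along a weight $w(\mathbf x)\ge0$ with $\mathbb E_{D^*}w=1$ that multiplies the loss. For the present theorem, $w\equiv1$. Write $R(f)=\mathbb E_{D^*}[w(\mathbf X)L(f(\mathbf X),Y)]$, and let $\mathfrak R$ be the corresponding complexity. For $f\in\mathcal F$ define
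$$
h_f(\mathbf x,y)=\frac{w(\mathbf x)\,\big(L(f(\mathbf x),y)-c_y\big)}{b}\in[0,1].
$$

Given $\gamma>0$, choose $t_{\pm1}$ with $L(t_y,y)\le c_y+\gamma$. Because labels are distilled, the function $\mathbf x\mapsto t_{g_D^*(\mathbf x)}$ has risk at most $\mathbb E_{D^*}[w\,c_Y]+\gamma$. No function has risk below $\mathbb E_{D^*}[w\,c_Y]$, so $R(f^*)=\mathbb E_{D^*}[w\,c_Y]$ and
$$
b\,\mathbb E_{D^*}h_f=R(f)-R(f^*).\tag{4}
$$
In particular, $h_{f^*}=0$ almost surely. Since $\hat f$ minimizes $\sum_ih_f(\mathbf x_i,y_i)$ over $\mathcal F$ and $f^*\in\mathcal F$, the function $h_{\hat f}$ almost surely vanishes on the whole sample.

Now let
$$
s=\frac{2\log(1/\delta)}m,\qquad\epsilon=\frac{\mathfrak R}b+s,\qquad
\mathcal H=\{h_f:\ f\in\mathcal F,\ \mathbb E_{D^*}h_f>\epsilon\}.
$$
The sum $\sum_i\sigma_iw(\mathbf x_i)c_{y_i}$ has mean zero and does not depend on $f$. If $\mathcal H$ is nonempty, it follows that $r_m(\mathcal H)\le m\mathfrak R/(2b)$, and Lemma 1 gives
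$$
P\big(h_{\hat f}\in\mathcal H\big)\le p_m(\mathcal H)\le e^{-ms/2}=\delta.
$$
If $\mathcal H$ is empty, this probability is $0$. By (4), with probability at least $1-\delta$,
$$
R(\hat f)-R(f^*)\le\min\{b,\ \mathfrak R+bs\}\le2\mathfrak R+b\sqrt s,
$$
where the last step uses $\mathfrak R\ge0$ and $\min\{1,s\}\le\sqrt s$. This is (1).

**(c)** Let $A_m=\{\mathbf x:\operatorname{sgn}\hat f(\mathbf x)\ne g_D^*(\mathbf x)\}$. A distilled example with $\mathbf x\in A_m$ has $y\hat f(\mathbf x)\le0$, and hence $b\,h_{\hat f}(\mathbf x,y)\ge\kappa$. By (4),
$$
\kappa\,\mu^*(A_m)\le R(\hat f)-R(f^*).
$$
The right side tends to $0$ almost surely, by (b) with $\delta=m^{-2}$ and the Borel–Cantelli lemma. For every $M>0$,
$$
0\le R_D(\operatorname{sgn}\hat f)-R_D(g_D^*)\le\mu(A_m)\le M\mu^*(A_m)+\mu(\beta>M).
$$
Let $m\to\infty$ and then $M\to\infty$. ∎

### A.3. Proof of Proposition 1

Let $q=P(Y=y\mid\mathbf X=\mathbf x)$. If $g_D^*(\mathbf x)=y$, then $q\ge1/2$, so
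$$
\tilde\eta_y(\mathbf x)\ge q\,(1-\rho_y(\mathbf x))\ge(1-U)/2.
$$
The first claim is the contrapositive. For the second, Assumption 1 gives $1-\rho_{-y}(\mathbf x)>\rho_y(\mathbf x)$, and therefore
$$
\tilde\eta_{-y}(\mathbf x)=q\,\rho_y(\mathbf x)+(1-q)\big(1-\rho_{-y}(\mathbf x)\big)\ge\rho_y(\mathbf x).\qquad∎
$$

### A.4. Proof of Proposition 2

Take $w=\beta$ in the proof of Theorem 1(b). Then $\mathbb E_{D^*}w=1$, the bound on $\beta L$ gives $h_f\in[0,1]$, and Assumption 2 gives $R(f)=R_{D,L}(f)$ for every measurable $f$. The weighted empirical minimizer is $\hat f_\beta$ and the complexity is $\mathfrak R(\beta\circ L\circ\mathcal F)$, so that proof yields the claim. ∎
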